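# EXACT RATES FOR PRODUCT KERNEL DENSITY ESTIMATORS ON NON-RECTANGULAR SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Products of univariate boundary kernels attain the optimal mean integrated squared error rate $n^{-4/(d+4)}$ on a box. We determine how far this property extends. For twice differentiable densities on a known compact support in dimension $d\ge2$, we minimize the maximal error over all nonrandom univariate kernels. Suppose that the support is a convex body in which $m$ coordinates do not split off as intervals. The best rate is $n^{-4/(d+4+m)}$ for nonnegative kernels, $n^{-4/(d+4+m/3)}$ if any nonrandom edge correction is also allowed, and $n^{-4/(d+4)}$ for signed kernels. Among convex bodies, nonnegative product kernels are therefore rate optimal only on boxes. On every bounded domain with a $C^2$ boundary, the best rate for edge-corrected nonnegative product kernels is $n^{-3/(d+3)}$. Finally, we construct a nonconvex polytope on which nonnegative product kernels without edge correction cannot beat $n^{-1/(d+1)}$, the rate obtained by ignoring the boundary.

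*Key words and phrases.* Asymmetric kernels, product kernels, boundary bias, edge correction, convex support, lower bounds.

## 1 Introduction

A standard kernel estimator loses mass across the boundary of the support and is biased there. In one dimension the remedies include reflection (Schuster, 1985), renormalization (Diggle, 1985), local linear kernels (Jones, 1993), and the beta and gamma kernels of Chen (1999, 2000). The last two have the attraction of being nonnegative.

Bouezmarni and Rombouts (2007) treat several dimensions by multiplying such kernels, one for each variable. They obtain the mean integrated squared error (MISE) rate $n^{-4/(d+4)}$ on products of intervals, and they name more complicated supports as a direction for research. Bertin, El Kolei, and Klutchnikoff (2019) obtain adaptive results on the cube with signed product kernels. On other supports, the methods known to be optimal abandon the product form. Examples are the boundary kernels of Müller and Stadtmüller (1999), the Dirichlet kernel on the simplex (Ouimet and Tolosana-Delgado, 2022), and the local polynomial estimators of Bertin, Klutchnikoff, and Ouimet (2025) and Bertin and Klutchnikoff (2026).

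The closest lower bounds concern one family of kernels at a time. Bertin and Klutchnikoff (2011), Bertin, Genest, Klutchnikoff, and Ouimet (2023), and Ouimet (2026) show that beta, Dirichlet and gamma kernels fail to be minimax for high smoothness or for $L^p$ losses with large $p$. Bertin, El Kolei, and Klutchnikoff (2019) bound the risk of a fixed convolution kernel on an interval. These results leave open whether better univariate kernels could make the product method work on a triangle or a disc.

This paper answers that question with lower bounds over all nonrandom univariate kernels. The kernels may be skewed or heavy tailed, need not integrate to one, and may change arbitrarily with the estimation point and the sample size. We find the exact rates on every convex body, with no smoothness assumption on its boundary. For nonnegative kernels, a variable that is tied to others by the support counts twice in the dimension. The best edge correction reduces this count to $4/3$, and signed kernels reduce it to one. We also treat smooth nonconvex supports, and give a polytope on which no choice of nonnegative univariate kernels improves on the uncorrected rate.

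The new results are the lower bounds for nonnegative kernels. The matching estimators use familiar devices: Diggle's correction, local linear weights, and the contraction used to mollify functions on star-shaped sets. Testing a positive operator on quadratics goes back to Korovkin (1960). The cycle of four points in our polytope is suggested by the closed axis-parallel paths that obstruct approximation by sums of univariate functions (Marshall and O'Farrell, 1983).

Section 2 defines the classes of estimators and Section 3 states their rates. Section 4 describes kernels and bandwidths that attain them. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Nonparametric estimators

Let $d\ge2$, and let $S\subset\mathbb R^d$ be a known compact set that is the closure of its interior. Write $\|g\|_{C^2}$ for the largest supremum over $\mathbb R^d$ of the absolute partial derivatives of $g$ of order $0$, $1$ or $2$. Fix $L>1/|S|$, where $|S|$ is the volume. The class $\mathcal F$ consists of the densities on $S$ that are restrictions of $C^2$ functions with $\|g\|_{C^2}\le L$.

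Given independent observations $X_1,\dots,X_n$ with density $f\in\mathcal F$, consider

$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad K(x,t)=w(x)\prod_{k=1}^dK_k(x_k,t_k),\qquad x\in S. \tag{1}$$

The factors $K_k$ and the edge correction $w\ge0$ are finite, measurable and nonrandom. They may depend on $n$, $S$ and $L$. The maximal MISE is

$$\sup_{f\in\mathcal F}E\int_S(\hat f(x)-f(x))^2dx. \tag{2}$$

Mass placed outside $S$ is not penalized. We study the infimum of (2) over three classes.

- $R_n^+$ is the infimum with $w\equiv1$ and all $K_k\ge0$. This class contains the gamma and beta product estimators of Bouezmarni and Rombouts (2007), with their modified and normalized versions.
- $R_n^w$ is the infimum with all $K_k\ge0$ and arbitrary $w$. This class also contains Diggle's correction, for which $1/w(x)=\int_S\prod_kK_k(x_k,t_k)dt$.
- $R_n^\pm$ is the infimum with $w\equiv1$ and real $K_k$. This class contains products of local linear kernels.

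A convex body is a compact convex set with nonempty interior. Coordinate $j$ is *free* if $S$ is the Cartesian product of an interval in $x_j$ and a set in the other variables. Otherwise it is *linked*. Let $m$ be the number of linked coordinates. Thus $m=0$ for a box with sides parallel to the axes, and $m=d$ for a ball or a simplex.

## 3 Convergence properties

Throughout, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $S$ and $L$. The first theorem settles the convex case.

**Theorem 1. Exact rates on convex supports**

*Let $S$ be a convex body with $m$ linked coordinates. Then*

$$R_n^+\asymp n^{-\frac4{d+4+m}},\qquad R_n^w\asymp n^{-\frac4{d+4+m/3}},\qquad R_n^\pm\asymp n^{-\frac4{d+4}}.$$

*In particular, nonnegative product kernels, with or without edge correction, attain the rate $n^{-4/(d+4)}$ if and only if $S$ is a box with sides parallel to the axes.* ■

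The loss occurs because each factor must serve a whole slice of the support. The slice $x_j=s$ meets a slanted part of the boundary only at its rim, but the factor $K_j(s,\cdot)$ is the same throughout the slice. To protect the rim, a nonnegative factor must be either narrow or off centre. The variance or the bias is then inflated in the interior as well.

**Remark 1.** *Neither nonnegativity nor the product form causes the loss by itself. On the simplex, the rate $n^{-4/(d+4)}$ is attained by the nonnegative Dirichlet kernel and, by Theorem 1, by a signed product kernel.*

The next theorem replaces convexity by smoothness.

**Theorem 2. Smooth supports**

*Let $S$ be the closure of a bounded open set with $C^2$ boundary. Then*

$$R_n^w\asymp n^{-\frac3{d+3}}\qquad\text{and}\qquad R_n^+\ge c\,n^{-\frac2{d+2}}.$$

*The first rate is attained by Diggle's correction of a uniform product kernel.* ■

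On a nonconvex support, $R_n^+$ can be much larger than this lower bound. Put $\theta(x)=x_1+\dots+x_d$ and

$$S_*=\{x\in[-3,3]^d:\theta(x)\ge0\}\setminus\{x:1<\theta(x)<2,\ x_1<5/2\}.$$

This is a nonconvex polytope with connected interior. For $d=2$ it is a triangle with a slot cut parallel to the hypotenuse.

**Theorem 3. A support on which nonnegative boundary kernels do not help**

*For $S=S_*$ we have $R_n^+\asymp n^{-1/(d+1)}$. This rate is attained by a uniform product kernel that ignores the boundary.* ■

**Remark 2.** *The lower bounds for $R_n^+$ and $R_n^w$ use only finitely many $C^\infty$ densities, none of which depends on $n$. Restricting $\mathcal F$ to infinitely differentiable densities therefore leaves these rates unchanged.*

## 4 Kernels and bandwidths

After reordering, translating and rescaling the coordinates, a convex body has the form $S=S_0\times[0,1]^{d-m}$, where $[-a,a]^m\subset S_0$ for some $a>0$. Let $b$ and $h$ be small bandwidths.

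For a free coordinate, let $K_k(s,\cdot)$ be the uniform density on the interval with centre $s'=b+(1-2b)s$ and half-length $\{bs'(1-s')\}^{1/2}$. This imitates the beta kernel. For a linked coordinate there are three choices.

1. *Contracted kernel.* Take the uniform density on $[(1-h)s-ah,\ (1-h)s+ah]$, with $w\equiv1$.
2. *Edge-corrected kernel.* Take the uniform density on $[s-h,s+h]$, and let $w$ be Diggle's correction.
3. *Contracted local linear kernel.* Multiply the contracted kernel by $1+3su/a$, where $u=\{t-(1-h)s\}/(ah)$, with $w\equiv1$.

The Appendix shows that the maximal MISE is at most

$$C\left(b^2+h^q+\frac1{n\,h^m\,b^{(d-m)/2}}\right), \tag{3}$$

with $q=2,3,4$ respectively. Put $r_n=n^{-4/(4+d-m+4m/q)}$. The bandwidths $b\asymp r_n^{1/2}$ and $h\asymp r_n^{1/q}$ make (3) of order $r_n$, which gives the three rates of Theorem 1.

## 5 Examples

Non-rectangular supports arise for shares that sum to at most one, and for pairs of ordered times. Table 1 lists the exponents for some simple cases.

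Table 1: Exponent $\gamma$ in the best rate $n^{-\gamma}$.

| Support | Nonnegative | Nonnegative, edge-corrected | Signed |
|---|---|---|---|
| $[0,1]^2$ | 2/3 | 2/3 | 2/3 |
| Triangle or disc | 1/2 | 3/5 | 2/3 |
| $[0,1]^3$ | 4/7 | 4/7 | 4/7 |
| Triangle $\times$ interval | 4/9 | 12/23 | 4/7 |
| Tetrahedron or ball in $\mathbb R^3$ | 2/5 | 1/2 | 4/7 |
| Annulus | at most 1/2 | 3/5 | – |
| $S_*$ with $d=2$ | 1/3 | – | – |

A dash marks a case that is not treated here.

Only the presence of a slanted part of the boundary matters, not its size. Cutting an arbitrarily small corner off the square lowers the first exponent from $2/3$ to $1/2$.

## 6 Conclusion

Among convex bodies, boxes are the only supports on which nonnegative product kernels attain the optimal MISE rate. On every other convex body we have found the exact loss, with and without edge correction, and shown that signed factors remove it. On a nonconvex polytope the whole benefit of nonnegative boundary kernels can disappear.

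The lower bounds concern estimators of the form (1) with nonrandom kernels. They do not cover data-driven bandwidths, nonlinear corrections, or transformations that mix the coordinates. We leave open whether signed product kernels attain the optimal rate on every smooth support.

## Appendix

We write $e_k$ for the coordinate vectors, $\sigma$ for surface measure, and $B(z,r)=z+[-r,r]^d$. Let $Tg(x)=\int_SK(x,t)g(t)dt$, so that $E\hat f=Tf$.

### Preliminary lemmas

For the lower bounds, fix an estimator and $\varepsilon>0$ such that (2) is at most $\varepsilon^2$. We may assume that $\varepsilon$ is smaller than any given constant, since otherwise there is nothing to prove.

The uniform density $f_0$ belongs to $\mathcal F$. So does $f_0+c(g-\bar g)/\|g\|_{C^2}$ for small $c$, where $\bar g$ is the average of $g$ on $S$. The integrated variance under $f_0$ is $n^{-1}(f_0\iint K^2-\|Tf_0\|_2^2)$. Hence

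$$\|Tg-g\|_{L^2(S)}\le C\varepsilon\|g\|_{C^2},\qquad \int_S\int_SK^2\le C(n\varepsilon^2+1). \tag{4}$$

In the three lemmas below the factors are nonnegative. We may also take them to be bounded. Indeed, replacing each $K_k$ by $\min(K_k,N)$ changes $K$ by an amount that tends to zero in $L^2(S\times S)$, so for large $N$ it at most doubles $\varepsilon$.

Let $0<\rho\le1/4$; its value will depend only on $S$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-\rho,\rho]$ and to zero outside $(-2\rho,2\rho)$. For a centre $z$ put $\chi_z(t)=\prod_k\chi(t_k-z_k)$ and $I_k=[z_k-\rho,z_k+\rho]$. For $s\in I_k$ put

$$M_k(s)=\int\chi(t-z_k)K_k(s,t)dt.$$

For $x\in B(z,\rho)$, let $U$ have independent components such that $x_k+U_k$ has density $\chi(\cdot-z_k)K_k(x_k,\cdot)/M_k(x_k)$. If $M_k(x_k)=0$, set $U_k=0$. Then $|U_k|\le1$, and *the law of $U_k$ depends only on $z_k$ and $x_k$*. With $W(x)=w(x)\prod_kM_k(x_k)$,

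$$T(\chi_zg)(x)=W(x)\,E[g(x+U);\,x+U\in S],\qquad x\in S\cap B(z,\rho). \tag{5}$$

Define

$$D_k(x_k)=|EU_k|+EU_k^2,\qquad D(x)=\sum_kD_k(x_k),$$

$$p(x)=P(x+U\notin S),\qquad \mu(x)=E[U;\,x+U\in S],\qquad \eta=W(1-p)-1.$$

Call $z\in S$ *admissible* if for each $k$ there is a point $y$ with $y_k=z_k$ and $B(y,2\rho)\subset S$. Only finitely many centres will be used.

**Lemma 1.** *Let $z$ be admissible and $B=B(z,\rho)$.*

*(a) The norms of $\eta$ and $\mu$ in $L^2(S\cap B)$ are at most $C\varepsilon$.*

*(b) $\|D_k\|_{L^2(I_k)}\le C\varepsilon$ for every $k$.*

*(c) If $w\equiv1$, then $\|p\|_{L^2(S\cap B)}\le C\varepsilon$.*

*Proof.* On $S\cap B$ we have $\eta=T\chi_z-\chi_z$, so (4) bounds $\eta$. Let $\phi(u)=u_k$ or $u_k^2$, and put $A(x)=E[\phi(U);x+U\in S]$. The polynomial $t\mapsto\phi(t-x)$ has bounded coefficients and vanishes at $t=x$. Applying (4) and (5) to $\chi_z$, $\chi_zt_k$ and $\chi_zt_k^2$ gives $\|WA\|_{L^2(S\cap B)}\le C\varepsilon$. Since $|A|\le1$, and $W\ge1/2$ wherever $|\eta|\le1/2$, we have $|A|\le2|WA|+2|\eta|$. Thus $\|A\|_{L^2(S\cap B)}\le C\varepsilon$, which proves (a).

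Now use the same bound at a centre $y$ with $y_k=z_k$ and $B(y,2\rho)\subset S$. There $x+U\in S$ always, so $A$ equals $EU_k$ or $EU_k^2$. This proves (b).

For (c), note that at this centre $y$ we have $\eta+1=M_k(x_k)\Pi$, where $\Pi$ depends only on the other coordinates. By Fubini's theorem there is a constant $\lambda_k$ with $\|\lambda_kM_k-1\|_{L^2(I_k)}\le C\varepsilon$. It is positive because $\varepsilon$ is small. Return to the centre $z$ and put $\widetilde W=\prod_k\lambda_kM_k(x_k)$. Then $\|\widetilde W-1\|_{L^2(B)}\le C\varepsilon$, and $W=\lambda\widetilde W$ for a constant $\lambda$.

Take a closed cube $B'\subset B$ in the interior of $S$. On $B'$, Chebyshev's inequality gives $p\le CD$. By (a) and (b), both $\widetilde W(1-p)$ and $\lambda\widetilde W(1-p)$ are therefore within $C\varepsilon$ of $1$ in $L^2(B')$. Hence $|\lambda-1|\le C\varepsilon$ and $\|W-1\|_{L^2(B)}\le C\varepsilon$. The identity $p=(W-1)(1-p)-\eta$ gives (c). ■

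Say that coordinate $k$ has *width $\delta$ at $z_k$* if the following holds for all $x_k$ in a subset of $I_k$ of measure at least $c$: some interval of length at most $C\delta$ contains $U_k$ with probability at least $1/2$. At an admissible centre every coordinate has width $\sqrt\varepsilon$, by Lemma 1(b) and Chebyshev's inequality.

**Lemma 2.** *Suppose that $B(y,2\rho)\subset S$ and that each coordinate $k$ has width $\delta_k\le\sqrt\varepsilon$ at $y_k$. Then $n\varepsilon^2\prod_k\delta_k\ge c$.*

*Proof.* The product of the $d$ subsets has measure at least $c$. By Lemma 1(a), the points where $W<1/2$ have measure at most $C\varepsilon^2$; remove them. At each remaining $x$, the function $K(x,\cdot)$ has integral at least $2^{-d-1}$ over a box in $S$ of volume at most $C\prod_k\delta_k$. The Cauchy–Schwarz inequality gives $\iint K^2\ge c/\prod_k\delta_k$. Since $\prod_k\delta_k$ is small, (4) completes the proof. ■

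The main step concerns slanted parts of the boundary. Let $\Sigma_j$ be the set of $\zeta\in\partial S$ for which there are a unit vector $\nu$ with $0<|\nu_j|<1$ and a number $\kappa\in(0,1]$ such that, for all $v$,

$$\nu\cdot v<-|v|^2/\kappa\ \Rightarrow\ \zeta+v\in\operatorname{int}S,\qquad \nu\cdot v>|v|^2/\kappa\ \Rightarrow\ \zeta+v\notin S. \tag{6}$$

Thus $S$ is touched at $\zeta$ by a ball from each side, and $\nu$ is the outer normal. Let $\Sigma_j^*$ consist of the points of $\Sigma_j$ all of whose neighbourhoods meet $\Sigma_j$ in positive surface measure. Then $\sigma(\Sigma_j\setminus\Sigma_j^*)=0$.

**Lemma 3.** *Let $S$ be as in Theorem 1 or 2, let $z\in\Sigma_j^*$, and let $\rho$ be small enough. Then coordinate $j$ has width $\varepsilon^{2/3}$ at $z_j$. If $w\equiv1$, it has width $\varepsilon$.*

*Proof.* **Step 1: integration along the boundary.** The normal at $z$ has at least two nonzero components. We can therefore move from $z$ into the interior while keeping any prescribed coordinate fixed, so $z$ is admissible for small $\rho$.

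By countable additivity there are a Borel set $\Gamma\subset\Sigma_j\cap B(z,\rho/2)$ with $\sigma(\Gamma)>0$, an index $l\ne j$ and a single $\kappa$ such that (6) holds on $\Gamma$ and, after reversing axes if necessary, $\nu_j,\nu_l\ge\kappa$ there.

Put $r_0=\min(\rho,\kappa^2)/4$. For $k\in\{j,l\}$, $0\le r\le r_0$ and $0<r'\le r_0$, the point $\zeta-re_l-r'e_k$ lies in $B\cap\operatorname{int}S$ by (6). In particular $\zeta-r'e_k\notin\partial S$, so for fixed $r$ the map $(\zeta,r')\mapsto\zeta-re_l-r'e_k$ is one-to-one. Its Jacobian is $\nu_k\ge\kappa$. The area formula gives, for $\psi\ge0$,

$$\int_\Gamma\int_0^{r_0}\psi(\zeta-re_l-r'e_k)\,dr'\,d\sigma\le C\int_{S\cap B}\psi. \tag{7}$$

If $\psi$ depends on a single coordinate $i$, take $r=0$ and $k\ne i$. This gives

$$\int_\Gamma\psi(\zeta_i)\,d\sigma\le C\int_{\mathbb R}\psi. \tag{8}$$

Applying (8) to translates of $D_i^2\mathbf 1_{I_i}$, we obtain

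$$\int_\Gamma D(\zeta-v)\,d\sigma\le C\varepsilon\qquad\text{for each fixed }v\in B(0,\rho/2). \tag{9}$$

We shall work at the points $x=\zeta-re_l$ for one fixed depth $r$. Note that $x_j=\zeta_j$. It suffices to find $\Gamma'\subset\Gamma$ with $\sigma(\Gamma')\ge\sigma(\Gamma)/2$ and

$$\int_{\Gamma'}E|U_j|\,d\sigma\le C\delta, \tag{10}$$

where $\delta$ is the claimed width. Indeed, Markov's inequality and (8) then show that $E|U_j|\le C\delta$ for $x_j$ in a set of measure at least $c$.

Put $V=\nu\cdot U$. Independence and Jensen's inequality give $E|V|\ge\kappa E|U_j|-D(x)$. Also $|EV|\le D(x)$. Therefore

$$\kappa E|U_j|\le2\min(EV_+,EV_-)+2D(x). \tag{11}$$

**Step 2: arbitrary $w$.** Let $\delta=\varepsilon^{2/3}$. By (7) and Lemma 1(a), we can choose $r\in(0,\delta)$ with

$$\int_\Gamma|\mu(x)|^2d\sigma\le C\varepsilon^2/\delta=C\delta^2.$$

Write $x+U=\zeta+v$, where $v=U-re_l$. By (6), $V_+\le r+|v|^2/\kappa$ when $x+U\in S$, and $V_-\le|v|^2/\kappa$ when $x+U\notin S$. Hence

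$$EV_-=E[V_-;x+U\notin S]+E[V_+;x+U\in S]-\nu\cdot\mu(x)\le C\{\delta+D(x)+|\mu(x)|\}.$$

Together with (9) and (11), this proves (10) with $\Gamma'=\Gamma$.

**Step 3: $w\equiv1$.** Let $\delta=\varepsilon$. By (7) and Lemma 1(c), we can choose $r\in(0,\varepsilon)$ with

$$\int_\Gamma p(x)^2d\sigma\le C\varepsilon. \tag{12}$$

Put $Z_k=\nu_kU_k-2U_k^2/\kappa$ and $Z=\sum_kZ_k$. The $Z_k$ are independent. If $|v|\le2r_0$, then

$$\nu\cdot(U-v)-|U-v|^2/\kappa\ge Z-2|v|.$$

By (6), at the point $\zeta-v$ we therefore have

$$p(\zeta-v)\ge P(Z>2|v|). \tag{13}$$

For any $\tau>0$,

$$Z_+\le2r+d\tau\mathbf 1\{Z>2r\}+\sum_k(Z_k-\tau)_+.$$

Since $V=Z+2|U|^2/\kappa$, it follows that at $x$

$$EV_+\le2\varepsilon+d\tau\,p(x)+\sum_kE(Z_k-\tau)_++CD(x). \tag{14}$$

It remains to bound the tails of the $Z_k$. We do this by moving deeper into $S$ along another axis, which leaves the law of $Z_k$ unchanged.

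Let $t_i=2^i\Lambda\sqrt\varepsilon$ for $0\le i\le N$, where $\Lambda\ge1$ is a constant chosen below and $N$ is the largest index with $t_N\le r_0$. For each $k$ pick $k'\in\{j,l\}\setminus\{k\}$. Consider $x'=x-r'e_{k'}$ with $0<r'<t_i$. Then $|\zeta-x'|\le2t_i$, and $Z_k$ has the same law at $x'$ as at $x$. Also $|Z-Z_k|\le C|U|$. Thus (13), independence and Chebyshev's inequality give

$$p(x')\ge P(Z_k>5t_i)\,P(Z-Z_k\ge-t_i)\ge P(Z_k>5t_i)\left(1-\frac{C_1D(x')}{t_i^2}\right). \tag{15}$$

Let $\bar p_{ik}$ and $\bar D_{ik}$ be the averages of $p(x')$ and $D(x')$ over $r'\in(0,t_i)$. By (9), the set of $\zeta$ at which $C_1\bar D_{ik}>t_i^2/2$ for some $i$ and $k$ has measure at most

$$C\sum_i\varepsilon/t_i^2\le C/\Lambda^2.$$

Fix $\Lambda$ so that this is at most $\sigma(\Gamma)/2$, and let $\Gamma'$ be the rest of $\Gamma$. Averaging (15) shows that $P(Z_k>5t_i)\le2\bar p_{ik}$ on $\Gamma'$. By (7), Lemma 1(c) and the Cauchy–Schwarz inequality,

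$$\int_\Gamma\bar p_{ik}\,d\sigma\le C\varepsilon t_i^{-1/2}.$$

Take $\tau=5t_0$. Since $2t_N>r_0$,

$$E(Z_k-\tau)_+\le\sum_{i=0}^N5t_iP(Z_k>5t_i)+\frac{EZ_k^2}{10t_N}\le\sum_{i=0}^N5t_iP(Z_k>5t_i)+CD(x).$$

The integral of the right side over $\Gamma'$ is at most $C\varepsilon\sum_it_i^{1/2}+C\varepsilon\le C\varepsilon$. By (12), the integral of $\tau p(x)$ is also at most $C\varepsilon$. Now (9), (11) and (14) give (10). ■

### Proof of Theorem 1

**Lower bounds for nonnegative factors.** We use the following theorem of McMullen (1974): $\sigma$-almost every boundary point of a convex body belongs to a ball of positive radius contained in the body. Together with the supporting half-space, this gives (6) at almost every boundary point.

Let $y\in\operatorname{int}S$ and let $j$ be linked. We claim that $y_j$ alone can be changed so that $y$ stays in the interior and $y_j=z_j$ for some $z\in\Sigma_j^*$.

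Write $y_{-j}$ for the other coordinates, and let $(\alpha,\beta)=\{s:(s,y_{-j})\in\operatorname{int}S\}$. If the claim fails, $\Sigma_j^*$ misses the slab $\alpha<x_j<\beta$. The normals $\pm e_j$ cannot occur in this slab, so $\nu_j=0$ almost everywhere on the boundary there. By the divergence theorem, the distributional derivative $\partial_j\mathbf 1_S$ vanishes in the slab. Hence $\operatorname{int}S$ meets the slab in $(\alpha,\beta)\times O$, where $O$ is open and contains $y_{-j}$.

If $S$ had a point with $x_j>\beta$, then $(\beta,y_{-j})$ would lie strictly between that point and a point of $(\alpha,\beta)\times O$. It would then be interior, contrary to the definition of $\beta$. The same applies to $\alpha$. Thus $S=[\alpha,\beta]\times\overline O$ and $j$ is free, a contradiction.

Apply the claim to the linked coordinates in turn. We obtain one interior point $y$ and, for every linked $j$, a point $z^{(j)}\in\Sigma_j^*$ with $z_j^{(j)}=y_j$. Choose $\rho$ small enough for all these centres. Lemma 3 gives the widths of the linked coordinates at $y$, and the free ones have width $\sqrt\varepsilon$. By Lemma 2,

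$$n\varepsilon^{2+(d-m)/2+2m/3}\ge c\quad\text{for every }w,\qquad n\varepsilon^{2+(d-m)/2+m}\ge c\quad\text{if }w\equiv1.$$

These are the lower bounds for $R_n^w$ and $R_n^+$.

**Lower bound for signed factors.** This is the classical bound, and we include a short proof. Let $\phi_i=h^2\phi((\cdot-a_i)/h)$, for $i\le N\asymp h^{-d}$, be smooth bumps with disjoint supports in $S$. Applying (4) to $\sum_i\pm\phi_i$ and averaging over the signs gives $\sum_i\|T\phi_i-\phi_i\|_2^2\le C\varepsilon^2$, while $\sum_i\|\phi_i\|_2^2\ge ch^4$. Take $h$ to be a large multiple of $\sqrt\varepsilon$, so that the first sum is at most a quarter of the second. Bessel's inequality then gives

$$\iint K^2\ge\sum_i\|T\phi_i\|_2^2/\|\phi_i\|_2^2\ge N/4.$$

By (4), $n\varepsilon^{2+d/2}\ge c$.

**Upper bounds.** We verify (3). The integrated variance is at most $(L/n)\iint K^2$. If $K(x,\cdot)$ has integral one over $S$, Taylor's formula gives

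$$|Tf(x)-f(x)|\le C\left|\int_SK(x,t)(t-x)dt\right|+C\int_S|K(x,t)|\,|t-x|^2dt.$$

Let $b\le1/4$. A free factor is supported in $[0,1]$ because $b\le s'\le1-b$. Its first and second moments about $s$ are at most $b$ in absolute value, and $\int_0^1\int_0^1K_k^2\le\pi b^{-1/2}$.

Write $x^\circ$ for the linked coordinates of $x$. The product of the contracted windows is $(1-h)x^\circ+h[-a,a]^m$, which lies in $S_0$ by convexity. Each contracted factor has integral one, is bounded by $C/h$, and is supported within $Ch$ of $s$. The bias of the first estimator is therefore $O(b+h)$. The local linear factor has the same properties, and its first moment about $s$ is zero. The bias of the third estimator is therefore $O(b+h^2)$.

For the second estimator, the set $(x^\circ+[-h,h]^m)\cap S_0$ contains $(1-ch)x^\circ+ch[-a,a]^m$. Hence $w\le C$, and the bias is $O(b+h)$ everywhere. If $x^\circ\in(1-h/a)S_0$, the whole window lies in $S_0$ and the bias is $O(b+h^2)$. The remaining points have measure $O(h)$, so the integrated squared bias is $O(b^2+h^3)$.

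In all three cases $\iint K^2\le Ch^{-m}b^{-(d-m)/2}$. This proves (3). ■

### Proof of Theorem 2

Condition (6) holds at every boundary point, with a common $\kappa$. Let $\zeta^*$ maximize $\theta$ on $S$. All components of the normal are positive near $\zeta^*$, so the nearby boundary points belong to every $\Sigma_j^*$.

Take an interior point $y$ close to $\zeta^*$. For each $j$, choose $l\ne j$. The line $y+\mathbb Re_l$ meets the boundary near $\zeta^*$ at a point $z^{(j)}$ with $z_j^{(j)}=y_j$. Lemmas 2 and 3 give $n\varepsilon^{2+2d/3}\ge c$ for every $w$, and $n\varepsilon^{2+d}\ge c$ if $w\equiv1$. These are the two lower bounds.

For the upper bound, use the edge-corrected kernel in all coordinates. The inner balls give $|S\cap B(x,h)|\ge ch^d$ for $x\in S$, and the points with $B(x,h)\not\subset S$ have measure $O(h)$. As above, the MISE is $O(h^3+1/(nh^d))$. Take $h=n^{-1/(d+3)}$. ■

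### Proof of Theorem 3

For the uncorrected uniform kernel, the bias is bounded on a set of measure $O(h)$ and is $O(h^2)$ elsewhere. The MISE is $O(h+1/(nh^d))$, and $h=n^{-1/(d+1)}$ gives the upper bound.

For the lower bound let $y=(1,\dots,1)/(2d)$, an interior point. By Lemma 2 it suffices to show that every coordinate $j$ has width $\varepsilon^2$ at $y_j$, since then $n\varepsilon^{2+2d}\ge c$.

**Step 1: four boundary points.** Fix $l\ne j$ and consider the centres

$$z^{\alpha\beta}=y-\tfrac12e_l+\alpha e_j+\beta e_l,\qquad\alpha,\beta\in\{0,1\}.$$

For small $\rho$ they are admissible. In $B(z^{\alpha\beta},2\rho)$ the support is $\{\theta\ge\alpha+\beta\}$ if $\alpha+\beta$ is even, and $\{\theta\le\alpha+\beta\}$ if it is odd.

Write $x=z^{\alpha\beta}+\xi$. By Lemma 1(c) and Fubini's theorem, we can fix the coordinates $\xi_k$, $k\ne j,l$, in $[-\rho/(2d),\rho/(2d)]$ so that, at all four centres,

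$$\iint_{\{x\in S\}}p(x)^2\,d\xi_j\,d\xi_l\le C\varepsilon^2. \tag{16}$$

Put $u=\xi_j$ and $v=-\sum_{k\ne j}\xi_k$, and restrict both to $I=[-\rho/2,\rho/2]$. Then $\theta(x)=\alpha+\beta+u-v$.

The variable $\Xi=\sum_{k\ne j,l}(\xi_k+U_k)$ has the same law at the four centres. Let $\omega$ be a median of it; for $d=2$ both are zero. Define

$$Y_\alpha(u)=\xi_j+U_j,\qquad Y'_\beta(v)=-\xi_l-U_l-\omega.$$

The law of the first depends only on $(\alpha,u)$, and that of the second only on $(\beta,v)$. Moreover,

$$\theta(x+U)=\alpha+\beta+Y_\alpha(u)-Y'_\beta(v)+(\Xi-\omega).$$

Let $J_\alpha(u)$ and $J'_\beta(v)$ be the closed interquartile intervals of the two variables. Each interval carries probability at least $1/2$. Each of the two closed half-lines extending outward from its endpoints carries probability at least $1/4$.

**Step 2: a cycle of orderings.** For two families of intervals indexed by $I$, write $J\prec J'$ if

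$$\big|\{(u,v)\in I^2:u<v,\ \max J(u)>\min J'(v)\}\big|\le C\varepsilon^2.$$

If $\alpha+\beta$ is odd and $u<v$, then $x\in S$. If also $\max J_\alpha(u)>\min J'_\beta(v)$, independence gives $p(x)\ge\frac14\cdot\frac14\cdot\frac12$. Thus (16) implies $J_\alpha\prec J'_\beta$. In the same way, $J'_\beta\prec J_\alpha$ when $\alpha+\beta$ is even. Hence

$$J_0\prec J'_1\prec J_1\prec J'_0\prec J_0. \tag{17}$$

The relation is transitive, up to the value of $C$. Indeed, suppose that $J\prec J'\prec J''$, and put

$$N(u)=|\{v>u:\max J(u)>\min J'(v)\}|,\qquad N'(u')=|\{v<u':\max J'(v)>\min J''(u')\}|.$$

If $u<u'$ and $\max J(u)>\min J''(u')$, every $v\in(u,u')$ belongs to one of these two sets. Therefore $u'-u\le2N(u)$ or $u'-u\le2N'(u')$. Such pairs have measure at most $2\int N+2\int N'\le C\varepsilon^2$, as required.

**Step 3: the intervals are short.** By (17), $J_0\prec J_0$. So the pairs $(u,u')$ for which the interiors of $J_0(u)$ and $J_0(u')$ intersect have measure at most $C\varepsilon^2$.

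For $0<\lambda\le1$, let $H$ be the set of $u\in I$ for which $J_0(u)$ is longer than $\lambda$. Each such interval lies in $[-2\rho,2\rho]$ and has a point of $\lambda\mathbb Z$ in its interior. There are at most $2/\lambda$ possible points. Partitioning $H$ according to the smallest such point and using the Cauchy–Schwarz inequality, we obtain

$$\lambda|H|^2/2\le C\varepsilon^2.$$

If $\lambda$ is a large enough multiple of $\varepsilon^2$, then $|H|\le|I|/2$. Thus coordinate $j$ has width $\varepsilon^2$ at $z_j^{00}=y_j$. ■
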